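# On the Optimal Broadcast Rate of Two-Sender Unicast Index Coding with Finite-Length Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sender unicast index coding, the messages split into two private sets and a common set, each of which defines a single-sender sub-problem. For *fully-participated interactions* between the sub-problems, the optimal broadcast rate in the limit of long messages is a known function of the three sub-problem rates. This paper proves a version of that formula for every message length $t$, for general zero-error codes and all 64 interaction digraphs. With $m$ messages, the formula exceeds the optimal codelength by at most $\kappa(\gamma+1)$ bits. Here $\gamma<\log_2(mt)+2$ is the largest integrality gap of the sub-problems, and $\kappa\in\{0,1,2\}$ depends only on the interaction digraph. The coefficient $\kappa$ is best possible for every digraph and every $t$, which disproves two conjectures on finite-length rates. For 20 of the 24 digraphs of Cases II-C and II-D, the optimal codelength is determined exactly. Finally, a class of problems with partially-participated interactions and any number of senders is reduced to single-sender problems. In this class, each message is private or common to all senders, and all but one of the private sets satisfy a layering condition.

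## I. Introduction

In index coding [1], a sender shortens its broadcast by exploiting the messages that the receivers already hold. When the messages are spread over several senders, each sender can encode only its own share. Ong et al. [2] bounded the optimal codelength when each receiver knows a single message. Thapa et al. [3] adapted graph-based schemes to the two-sender unicast index coding problem (TUICP). Capacity bounds for senders with fixed link capacities were given in [4], [5].

Thapa et al. [6] split the TUICP into three single-sender sub-problems and classified it by the *interaction digraph*, which records which sub-problems have side-information about which others. For fully-participated interactions, they found the optimal broadcast rate in several cases. Arunachala, Aggarwal, and Rajan [7, Theorems 5–7] settled the rest. Together these results state that
$$\beta(\mathcal D,\mathcal P)=F\big(\beta(\mathcal D_1),\beta(\mathcal D_2),\beta(\mathcal D_3)\big),\tag{1}$$
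with $F$ as in Table I. For linear codes, the same formula holds at every message length [8].

For general codes, (1) concerns the limit $t\to\infty$. At finite $t$, the converses in [6] for Cases II-C, II-D, and II-E are tight when the common sub-problem is small enough. For acyclic interaction digraphs, two conjectures have been made. The first, due to Thapa et al. and restated as Conjecture 1 in [7], is that the formula is accurate to two bits. The second [7, Section VI] is that the codes of [7, Theorems 1–3] are optimal.

**Table I.** The function $F$ and the coefficient $\kappa$. Vertex 3 represents the common messages. Case names follow [7].

| Case | Interaction digraph | Count | $F(r_1,r_2,r_3)$ | $\kappa$ |
|---|---|---|---|---|
| I | acyclic, no edge leaves 3 | 12 | $r_1+r_2+r_3$ | 1 |
| I | acyclic, some edge leaves 3 | 13 | $r_1+r_2+r_3$ | 2 |
| II-A | $1\leftrightarrow2$, no edge leaves 3 | 4 | $r_1+r_2+r_3$ | 1 |
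| II-B | $1\leftrightarrow3$ and $2\leftrightarrow3$ | 4 | $\max\{r_1+r_2,r_3\}$ | 0 |
| II-C | $1\leftrightarrow3$ but not $2\leftrightarrow3$ | 12 | $r_2+\max\{r_1,r_3\}$ | 1 |
| II-D | $2\leftrightarrow3$ but not $1\leftrightarrow3$ | 12 | $r_1+\max\{r_2,r_3\}$ | 1 |
| II-E | all others | 7 | $r_1+r_2+r_3-\min_i r_i$ | 1 |

This paper strengthens (1) in the following ways.

- For fully-participated interactions, (1) holds at every $t$ with an error of at most $\kappa(\gamma+1)/t=O(\log(mt)/t)$ (Theorem 1).
- No entry $\kappa$ of Table I can be lowered (Theorem 2). Thus II-B is the only case in which the formula is always accurate to a bounded number of bits. Both conjectures fail by unbounded margins (Corollary 1).
- For 20 of the 24 digraphs of Cases II-C and II-D, the optimal codelength is expressed exactly, at every $t$, through single-sender confusion graphs (Theorem 3).
- With two senders, the optimal broadcast rate equals that of an explicit single-sender problem whenever one private set is *layered*. This allows all six interactions to be partially-participated. The result extends to $N$ senders with one common set and $N-1$ layered private sets (Theorem 4).

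We use several earlier ideas. Covering a confusion graph by random translates is due to Alon et al. [9]. They also obtained unbounded integrality gaps for problems with many receivers per message, and our Lemma 4 adapts their construction to the unicast setting. Tahmasbi et al. [10] observed that edges lying on no cycle can help non-linear codes at finite length. Contraction of fully-participating parts was studied for one sender by Arbabjolfaei and Kim [11].

Section II sets up the problem, and Section III collects facts on confusion graphs. Section IV proves the finite-length bounds and their sharpness. Section V gives the exact results, and Section VI treats partial participation and more senders. Section VII concludes.

## II. Problem Formulation and Definitions

There are $m$ messages $x_v\in\mathbb F_2^t$, indexed by $v\in V$. Receiver $v$ demands $x_v$ and knows the messages indexed by $K_v\subseteq V\setminus\{v\}$. The *side-information digraph* $\mathcal D$ has the edge $(v,u)$ iff $u\in K_v$. We write $\mathcal D[U]$ for an induced sub-digraph and $\sqcup$ for disjoint union. Logarithms are to base 2.

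Let $\mathcal P=(V_1,V_2,V_3)$ partition $V$ into non-empty sets, and let $z_i\in X_i=(\mathbb F_2^t)^{V_i}$ be the tuple of messages in $V_i$. Sender $s\in\{1,2\}$ broadcasts a $p_s$-bit word $Y_s$, which is an arbitrary function of $(z_s,z_3)$. For every message tuple, each receiver must recover its demand from $(Y_1,Y_2)$ and its side-information.

**Definition 1** (Optimal codelength and rates). For a given $t$, $\ell(\mathcal D,\mathcal P)$ is the least possible $p_1+p_2$. The optimal broadcast rates are $\beta_t=\ell/t$ and $\beta=\lim_{t\to\infty}\beta_t$. For a single sender holding all messages, we write $\ell(\mathcal D)$, $\beta_t(\mathcal D)$, and $\beta(\mathcal D)$.

**Definition 2** (Interaction digraph, [6]). Let $\mathcal D_i=\mathcal D[V_i]$. The interaction digraph $\mathcal H$ on $\{1,2,3\}$ has the edge $i\to j$, $i\ne j$, if $\mathcal D$ has an edge from $V_i$ to $V_j$. This interaction is *fully-participated* if all edges from $V_i$ to $V_j$ are present, and *partially-participated* otherwise. A TUICP is fully-participated if all its interactions are.

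## III. Confusion Graphs and Their Integrality Gaps

Two message tuples are *confusable* if they agree on the side-information of some receiver and differ in its demand. The *confusion graph* $\Gamma_t(\mathcal D)$ joins confusable tuples. Single-sender codes are its proper colorings, so $\ell(\mathcal D)=\lceil\log\chi(\Gamma_t(\mathcal D))\rceil$. Translations of $\mathbb F_2^{mt}$ preserve its independent sets.

**Definition 3** (Integrality gap). Let $\alpha$ be the independence number of $\Gamma_t(\mathcal D)$. Put
$$\varphi(\mathcal D)=mt-\log\alpha,\qquad \gamma(\mathcal D)=\ell(\mathcal D)-\lfloor\varphi(\mathcal D)\rfloor .$$

Thus $2^{-\varphi}$ is the largest density of an independent set, and $2^{\varphi}$ is the fractional chromatic number. For the sub-problems, we write $G_i=\Gamma_t(\mathcal D_i)$, $\chi_i=\chi(G_i)$, $\ell_i=\ell(\mathcal D_i)$, $\varphi_i=\varphi(\mathcal D_i)$, and $\gamma=\max_i\gamma(\mathcal D_i)$.

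The next two lemmas are standard; compare [9].

**Lemma 1.** Let $\mathcal A$ be a family of subsets of a binary vector space $X$, each of density at least $\mu>0$, with $|\mathcal A||X|\le2^n$ and $n\ge1$. There is a list of $\lceil n/\mu\rceil$ vectors such that, for all $A\in\mathcal A$ and $x\in X$, some listed $\sigma$ satisfies $x+\sigma\in A$.

*Proof.* A uniformly random list fails for a given pair $(A,x)$ with probability at most $e^{-n}<2^{-n}$. Apply the union bound. ∎

A position in the list takes $\lceil\log(n/\mu)\rceil$ bits. Applying the lemma to a largest independent set gives
$$\varphi(\mathcal D)\le\ell(\mathcal D)\le\lceil\varphi(\mathcal D)+\log(mt)\rceil,\qquad 0\le\gamma(\mathcal D)<\log(mt)+2.\tag{2}$$

A *$b$-fold coloring* gives each vertex a set of at least $b$ colors, with disjoint sets on adjacent vertices. Let $\chi^{(b)}$ denote the least number of colors needed.

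**Lemma 2.** Let $G=\Gamma_t(\mathcal D)$ and $\varphi=\varphi(\mathcal D)$.

1. $\chi^{(b)}(G)\ge2^{\varphi}b$ for all $b$, and $\chi^{(b)}(G)\le2^{\varphi+1}b$ for $b\ge\alpha(G)$.
2. $\varphi(\mathcal D\sqcup\mathcal D')=\varphi+\varphi(\mathcal D')$, and $\chi(\Gamma_t(\mathcal D\sqcup\mathcal D'))\ge2^{\varphi}\chi(\Gamma_t(\mathcal D'))$.
3. Adding an isolated vertex to $\mathcal D$ increases both $\ell$ and $\varphi$ by $t$.

*Proof.* 1) Each color is used on at most $\alpha$ vertices, which gives the lower bound. The $2^{mt}$ translates of a largest independent set cover every vertex $\alpha$ times. Taking $\lceil b/\alpha\rceil\le2b/\alpha$ copies of them gives the upper bound.

2\) A set is independent in $\Gamma_t(\mathcal D\sqcup\mathcal D')$ iff both its projections are independent. Next, given a proper coloring, assign to each vertex $x$ of $G$ all colors of pairs $(x,x')$. This is a $\chi(\Gamma_t(\mathcal D'))$-fold coloring of $G$, so part 1 applies.

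3\) A single vertex has $\ell=\varphi=t$. Use part 2 and concatenation of codes. ∎

## IV. Broadcast Rates with Finite-Length Messages for All Cases

### A. Bounds for every message length

**Lemma 3.** Every TUICP satisfies the following.

1. Every code has $p_1\ge\ell_1$ and $p_2\ge\ell_2$.
2. Let $S$ induce an acyclic sub-digraph of $\mathcal H$, and let $j\in S$ have no incoming edge from $S$. Then
$$\ell(\mathcal D,\mathcal P)\ge\ell\Big(\mathcal D\big[\textstyle\bigcup_{i\in S}V_i\big]\Big)\ge\ell_j+\sum_{i\in S\setminus\{j\}}\lfloor\varphi_i\rfloor .$$
3. If no edge of $\mathcal H$ leaves 3, then $\ell(\mathcal D,\mathcal P)\ge\log\chi_1+\log\chi_2+\varphi_3$.

*Proof.* 1) With $z_2,z_3$ fixed, $Y_2$ is constant, so $z_1\mapsto Y_1$ properly colors $G_1$. Sender 2 is symmetric.

2\) Setting the messages outside these sets to zero gives the first inequality. For the second, order $S$ as $i_1,\dots,i_r=j$ so that every edge goes from a later vertex to an earlier one. Given a code, let $N_h$ be the minimum, over $z_{i_1},\dots,z_{i_{h-1}}$, of the number of codewords used as $z_{i_h},\dots,z_{i_r}$ vary. Then $N_r\ge\chi_j$.

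For $h<r$, fix the earlier tuples. Receivers in $V_{i_h}$ know nothing about the later tuples. Hence adjacent values of $z_{i_h}$ use disjoint sets of codewords, each of size at least $N_{h+1}$. Lemma 2 gives $N_h\ge2^{\varphi_{i_h}}N_{h+1}$. Multiply these inequalities, take logarithms, and use that the codelength is an integer.

3\) For fixed $z_3$, the codewords used form a product set. By the proof of part 1, its size is at least $\chi_1\chi_2$. Adjacent values of $z_3$ use disjoint sets, so Lemma 2 applies. ∎

Define the error of the formula, in bits, by
$$\Delta=F(\ell_1,\ell_2,\ell_3)-\ell(\mathcal D,\mathcal P).$$

**Theorem 1.** For every fully-participated TUICP and every $t\ge1$, with $F$ and $\kappa$ from Table I,
$$0\le\Delta\le\kappa(\gamma+1),$$
and $\Delta=0$ if $\gamma=0$. In particular,
$$0\le F\big(\beta_t(\mathcal D_1),\beta_t(\mathcal D_2),\beta_t(\mathcal D_3)\big)-\beta_t(\mathcal D,\mathcal P)\le\frac{\kappa(\log(mt)+3)}{t}.\tag{3}$$

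*Proof.* The inequality $\Delta\ge0$ follows from the codes of [6], [7], which we recall. Let $C_i$ be the codeword of an optimal code for $\mathcal D_i$, and let $\oplus$ denote addition after zero-padding.

- In Cases I and II-A, send the three words separately.
- In Case II-B, add the first $\ell_1$ bits of $C_3$ to $C_1$ and the next $\ell_2$ bits to $C_2$, as far as these bits exist. Send any remaining bits of $C_3$ directly.
- In Case II-C, send $C_1\oplus C_3$ and $C_2$. Case II-D is symmetric.
- In Case II-E, let $w$ be the first $\min_i\ell_i$ bits of $C_3$. Send $C_1\oplus w$, $C_2\oplus w$, and the rest of $C_3$. Every vertex of $\mathcal H$ has an outgoing edge, so every receiver can compute $w$.

For the converse, Lemma 3(1) gives $\ell(\mathcal D,\mathcal P)\ge\ell_1+\ell_2$. Apply Lemma 3(2) with $S=\{3\}$ in Case II-B, with $\{2,3\}$ in Case II-C, with $\{1,3\}$ in Case II-D, and with both pairs in Case II-E. Each replacement of $\ell_i$ by $\lfloor\varphi_i\rfloor$ loses at most $\gamma$, so $\Delta\le\kappa\gamma$ in these cases. In Case I, $S=\{1,2,3\}$ gives $\Delta\le2\gamma$.

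If no edge leaves 3, then Lemma 3(3) and $\log\chi_i>\ell_i-1$ give $\Delta<\gamma+2$, and hence $\Delta\le\gamma+1$. If also $\gamma=0$, then $\ell_i=\log\chi_i=\varphi_i$ for all $i$, and the same bound gives $\Delta=0$. Finally, (3) follows from (2). ∎

Letting $t\to\infty$ in (3) recovers (1).

### B. Optimality of the coefficient

We need a problem with a large gap which is paid only once when two copies are coded together.

**Lemma 4.** For every $t\ge1$ and $g_0$, there is a side-information digraph $\mathcal E$ with $\gamma(\mathcal E)\ge g_0$ and
$$\ell(\mathcal E\sqcup\mathcal E)\le2\ell(\mathcal E)-\gamma(\mathcal E)+3 .$$

*Proof.* See Appendix A. ∎

**Theorem 2.** For every interaction digraph $\mathcal H$, every $t\ge1$, and every $g_0$, there is a fully-participated TUICP with interaction digraph $\mathcal H$ such that
$$\gamma\ge g_0\qquad\text{and}\qquad\Delta\ge\kappa\gamma-5 .$$

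*Proof.* Take $\mathcal E$ from Lemma 4, and put $L=\ell(\mathcal E)$ and $g=\gamma(\mathcal E)$. By Lemma 2(3), each problem below has $\gamma=g$. For $\kappa=0$, take all $\mathcal D_i=\mathcal E$.

*The digraphs with $\kappa=1$.* By symmetry, we may exclude Case II-D. Let $\mathcal D_1$ be a single vertex $u_1$, and let $\mathcal D_i=\mathcal E\sqcup\{u_i\}$ for $i=2,3$. From Table I,
$$F(\ell_1,\ell_2,\ell_3)=F(t,t+L,t+L)=F(t,t,t)+2L .$$
Serve $u_1,u_2,u_3$ with $F(t,t,t)$ bits, as in Theorem 1. Sender 2 holds both copies of $\mathcal E$ and serves them with at most $2L-g+3$ bits. Hence $\Delta\ge g-3$.

*The digraphs with $\kappa=2$.* By symmetry, assume $3\to2$. Let $\mathcal D_1=\mathcal D_2=\mathcal E$. Let $\mathcal D_3$ be $\mathcal E$ together with $M$ isolated vertices, where $M$ is the number of vertices of $\mathcal E$. Then $F(\ell_1,\ell_2,\ell_3)=3L+Mt$.

Sender 1 serves the copies of $\mathcal E$ in $\mathcal D_1$ and $\mathcal D_3$ with at most $2L-g+3$ bits.

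Sender 2 uses an optimal $b$-fold coloring of $G_2$, with $b=2^{Mt}\ge\alpha(G_2)$. It reads the $M$ added messages as a number $i\in\{1,\dots,b\}$ and sends the $i$th color of $z_2$. By Lemma 2(1), this takes at most
$$Mt+\lceil\varphi(\mathcal E)\rceil+1\le Mt+L-g+2$$
bits. The color identifies an independent set containing $z_2$, so the receivers in $V_2$ decode. The $M$ added receivers know $z_2$ and therefore recover $i$.

The total length is at most $3L+Mt-2g+5$. ∎

The second conjecture concerns six digraphs. In the numbering of [7], $\mathcal H_{16}$ has the edges $1\to2$ and $3\to2$. Adding $3\to1$ gives $\mathcal H_{18}$, and adding $1\to3$ instead gives $\mathcal H_{23}$. For these three, the code of [7] has length $\ell_2+\ell(\mathcal D[V_1\cup V_3])$. The other three are obtained by exchanging the senders.

**Corollary 1.** Fix any $t\ge1$, and consider fully-participated problems.

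1. For each digraph of Cases I and II-A, the difference $\ell_1+\ell_2+\ell_3-\ell(\mathcal D,\mathcal P)$ is unbounded.
2. For each of the six digraphs above, the code of [7, Theorems 1–3] can exceed the optimal codelength by arbitrarily many bits.

*Proof.* Part 1 is contained in Theorem 2. For part 2, use the problem constructed for $\kappa=2$. By Lemma 3(2), the code of [7] has length at least $\ell_1+\ell_2+\ell_3-g$. The optimum is at most $\ell_1+\ell_2+\ell_3-2g+5$. ∎

*Remark 1.* The two-bit estimate of the first conjecture is also listed as a result for some acyclic digraphs and for Case II-A in [6, Table I]. Corollary 1 shows that it cannot hold in general for those digraphs either.

## V. Exact Optimal Codelengths for Sub-Cases of Cases II-C and II-D

Theorem 2 shows that an exact formula must use more than $F(\ell_1,\ell_2,\ell_3)$. We give one for Case II-C. Exchanging the senders gives Case II-D.

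For $U\subseteq X_3$, let $G_{23}[U]$ be the subgraph of $\Gamma_t(\mathcal D[V_2\cup V_3])$ induced by $X_2\times U$. Define
$$\lambda(p)=\min_{h:X_3\to\mathbb F_2^p}\ \max_{y\in h(X_3)}\ \big\lceil\log\chi\big(G_{23}[h^{-1}(y)]\big)\big\rceil .$$
This is the optimal single-sender codelength for $\mathcal D[V_2\cup V_3]$ when $p$ bits computed from $z_3$ may be broadcast free of charge.

**Theorem 3.** Let $1\to3$ and $3\to1$ be present and fully-participated. Assume one of the following:

- (A) each receiver in $V_2$ knows all of $V_1$ or all of $V_3$;
- (B) $3\to2$ is present and fully-participated, and $2\to3$ is absent.

The other edges are arbitrary. Then, for every $t$, a code with lengths $(p_1,p_2)$ exists iff $p_1\ge\ell_1$ and $p_2\ge\lambda(p_1)$. Moreover,
$$\ell(\mathcal D,\mathcal P)=\ell_1+\lambda(\ell_1).$$
Under (B), this equals $\ell_1+\lceil\log\chi^{(b)}(G_2)\rceil$ with $b=\lceil\chi_3/2^{\ell_1}\rceil$.

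*Proof.* We first prove necessity. Lemma 3 gives $p_1\ge\ell_1$. Fix $z_1=0$, and let $h(z_3)$ be the resulting word $Y_1$. Then $Y_2$ properly colors every $G_{23}[h^{-1}(y)]$, so $p_2\ge\lambda(p_1)$.

For sufficiency, let $h$ attain $\lambda(p_1)$. Sender 1 sends $C_1\oplus h(z_3)$. Sender 2 sends the color of $(z_2,z_3)$ in an optimal coloring of the graph selected by $h(z_3)$. Receivers in $V_1$ know $z_3$ and recover $C_1$. Any receiver in $V_2\cup V_3$ which knows $z_1$ or $z_3$ obtains $h(z_3)$ and decodes from the color. This settles (A).

Under (B), $(z_2,z_3)$ and $(z_2',z_3')$ are adjacent iff $z_2,z_2'$ are adjacent, or $z_2=z_2'$ and $z_3,z_3'$ are adjacent. This is a lexicographic product, and we use its familiar link with multiple colorings [12]. Put $b=\lceil\chi_3/2^{p_1}\rceil$. For every $h$, some level set $U$ has $\chi(G_3[U])\ge b$. A coloring of $G_{23}[U]$ then yields a $b$-fold coloring of $G_2$. Thus $\lambda(p_1)\ge\lceil\log\chi^{(b)}(G_2)\rceil$.

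To attain this bound, label the colors of an optimal coloring of $G_3$ by distinct pairs in $\mathbb F_2^{p_1}\times\{1,\dots,b\}$. Write $(h(z_3),i(z_3))$ for the color of $z_3$. Give $(z_2,z_3)$ the $i(z_3)$th color of $z_2$ in an optimal $b$-fold coloring of $G_2$. This is proper on each level set of $h$. The color alone identifies an independent set containing $z_2$, so receivers in $V_2$ decode without $h(z_3)$. This settles (B).

Finally, merging level sets in pairs and using disjoint sets of colors shows that $\lambda(p)\le\lambda(p+1)+1$. Hence $p+\lambda(p)$ is non-decreasing, and $p_1=\ell_1$ is optimal. ∎

*Remark 2.* For fully-participated problems, Theorem 3 covers ten of the twelve digraphs of Case II-C. In the other two, no edge leaves 2 and $3\to2$ is absent.

## VI. Partially-Participated Interactions and More Senders

Now let $\mathcal P=(V_c,V_1,\dots,V_N)$ partition $V$ into non-empty sets, with $N\ge2$. Sender $s$ holds the messages in $V_c\cup V_s$. As before, $\ell(\mathcal D,\mathcal P)$ is the least total codelength.

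**Definition 4** (Layered set). A set $M\subseteq V$ is a *module* if each receiver outside $M$ knows all or none of $M$, and each message outside $M$ is known to all or none of the receivers in $M$. A private set is *layered* if it can be partitioned into an ordered list of modules of $\mathcal D$ in which no receiver knows a message of a later module.

For two senders, $V_1$ is layered in both of the following situations:

- The interactions involving $\mathcal D_1$ are fully-participated, while those between the other two sub-problems are arbitrary.
- $\mathcal D_1$ is acyclic, while all six interactions are arbitrary. Here the modules are single vertices.

**Definition 5** (Augmented problem). $\mathcal D^+$ is the single-sender problem with all messages and receivers of $\mathcal D$, together with a *twin* receiver for each $v\in V_s$, $s<N$. The twin demands $x_v$ and knows the messages in $V_c\cup(K_v\cap V_s)$.

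Some messages of $\mathcal D^+$ have two receivers. Its confusion graph and the quantities $\ell,\varphi,\beta$ are defined as before.

**Theorem 4.** Let $V_1,\dots,V_{N-1}$ be layered, with $r$ modules in total. For every $t$,
$$\ell(\mathcal D^+)\le\ell(\mathcal D,\mathcal P)\le\ell(\mathcal D^+)+(r+3)(\log(mt)+5).$$
Consequently, $\beta(\mathcal D,\mathcal P)=\beta(\mathcal D^+)$.

*Proof.* See Appendix B. ∎

The layering assumption cannot simply be dropped.

**Example 1.** Let $V_1=\{a_1,a_2,a_3\}$, $V_2=\{b_1,b_2,b_3\}$, and $V_c=\{c_1,c_2\}$, identifying vertices with their messages. With indices modulo 3, $a_i$ knows $a_{i+1},b_i$, and $b_i$ knows $b_{i+1},a_i$. Both $c_j$ know $V_1\cup V_2$. The five words
$$a_1+b_1,\quad a_2+b_2,\quad a_3+b_3,\quad c_1+a_1+a_2,\quad c_2+a_2+a_3$$
serve $\mathcal D^+$, so $\beta(\mathcal D^+)\le5$.

Consider any two-sender code of rate $R$, with uniform messages and codeword $Y$. Put $\eta(U)=H(x_U\mid Y)/t$ and $T=\eta(V)\ge8-R$. Given $Y$, the set $V_1\cup\{b_i\}$ determines all messages, and $a_{i+1},b_i$ determine $a_i$. By submodularity,
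$$T\le\eta(V_1)+\eta(a_i,a_{i+1},b_i)-\eta(a_i,a_{i+1})\le\eta(V_1)+2-\eta(a_i,a_{i+1}).$$
Sum over $i$ and use Han's inequality $\sum_i\eta(a_i,a_{i+1})\ge2\eta(V_1)$. This gives $\eta(V_1)\ge3T-6$. The same holds for $V_2$, and $\eta(V_1\cup V_2)=T$, so
$$I(x_{V_1};x_{V_2}\mid Y)\ge(5T-12)t .$$
The private tuples are independent given $Y$ and $x_{V_c}$, so this mutual information is at most $H(x_{V_c})=2t$. Hence $T\le14/5$ and $\beta(\mathcal D,\mathcal P)\ge26/5>5$.

## VII. Conclusion and Future Work

For fully-participated interactions, the asymptotic two-sender formula holds at every message length up to $\kappa(\gamma+1)$ bits, and Table I gives the best coefficient for each digraph. Sharpness was proved in terms of $\gamma$. We have not shown that the logarithmic term in (3) is attained.

Together with Case II-B, Theorem 3 gives exact finite-length formulas for 24 interaction digraphs. For the other 40, we obtain bounds in general. Finding exact formulas for these, and weakening the layering assumption in Theorem 4, are natural next steps.

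## Appendix A: Proof of Lemma 4

Put $\rho(\mathcal D)=\log\chi(\Gamma_t(\mathcal D))-\varphi(\mathcal D)$, so that $\rho(\mathcal D)\le\gamma(\mathcal D)$. We first make $\rho$ large, combining a finite Borsuk-type graph with the Hamming-ball argument of [9, Section 3.2].

*The digraph.* Fix $d\ge1$ and $k=4(d+1)^2$. Let $W$ consist of the vectors $v\in\{-2,-1,0,1,2\}^k$ with $|v_j|=2$ for all but at most $d$ coordinates. Call $u,v\in W$ *opposed* if $|u_j+v_j|\le1$ for all $j$. No vector is opposed to itself. In the digraph $\mathcal B$ on $W$, receiver $v$ knows every other message except those opposed to $v$.

*Chromatic number.* We use the Lusternik–Schnirelmann theorem [13]: if $d+1$ closed sets cover the sphere $S^d$, one of them contains an antipodal pair.

For each $v$, choose a message tuple whose only non-zero message is $x_v$. The tuples of opposed vectors are confusable. A proper coloring of $\Gamma_t(\mathcal B)$ therefore colors $W$ so that opposed vectors get different colors. Suppose that $d+1$ colors suffice.

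Choose $a_1,\dots,a_k\in\mathbb R^{d+1}$, any $d+1$ of which are linearly independent. The $(d+1)$th smallest of the numbers $|\langle a_j,p\rangle|$ is a positive continuous function of $p\in S^d$. After scaling the $a_j$, it is everywhere at least 2.

Let $\theta(y)$ be $y$ rounded toward zero and clipped to $[-2,2]$. This function is odd, and $|\theta(y)-\theta(y')|\le1$ when $|y-y'|<1$. The vector $v(p)=(\theta(\langle a_j,p\rangle))_j$ lies in $W$. Give $p$ the color of $v(p)$.

The closure of some color class contains an antipodal pair. Hence there are points $p,p'$ of the same color with $|\langle a_j,p+p'\rangle|<1$ for all $j$. Then $v(p)$ and $v(p')$ are opposed, a contradiction. Thus $\chi(\Gamma_t(\mathcal B))\ge d+2$.

*Independent sets.* First let $t=1$. Over $\mathbb F_2$, define
$$s_0(x)=\sum_{v\in W}x_v,\qquad s_j(x)=\sum_{v:\,v_j>0}x_v,\qquad s=(s_1,\dots,s_k).$$
Let $\delta$ be the difference of two tuples confusable at receiver $v$. Then $\delta_v=1$, and every other $u$ with $\delta_u=1$ is opposed to $v$.

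If $v_j=2$, all such $u$ have $u_j<0$, so $s_j(\delta)=1$. If $v_j=-2$, they all have $u_j>0$, so $s_j(\delta)=s_0(\delta)+1$. Therefore $s_0(\delta)=0$ forces $s(\delta)$ to have Hamming weight at least $k-d$. It follows that
$$I=\{x:\ s_0(x)=\sigma_0,\ \operatorname{wt}(s(x)+\sigma)<(k-d)/2\}$$
is independent for every $(\sigma_0,\sigma)\in\mathbb F_2\times\mathbb F_2^k$.

A $\mathrm{Binomial}(k,1/2)$ variable takes each value with probability at most $1/\sqrt k$. It thus lies in $[(k-d)/2,(k+d)/2]$ with probability at most $(d+1)/\sqrt k=1/2$. By symmetry, it lies below this interval with probability at least $1/4$. Averaging over $(\sigma_0,\sigma)$ gives a set $I$ of density at least $1/8$.

For general $t$, require each of the $t$ bit positions of the message tuple to lie in $I$. This gives an independent set of density at least $8^{-t}$. Hence $\rho(\mathcal B)\ge\log(d+2)-3t$, which is at least $g_0$ for large $d$.

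*Doubling.* Let $\mathcal E_j$ consist of $2^j$ disjoint copies of $\mathcal B$. By Lemma 2(2), $\rho(\mathcal E_j)$ is non-decreasing in $j$. By (2), it is at most $j+\log(|W|t)+1$. So some $j$ has $\rho(\mathcal E_{j+1})\le\rho(\mathcal E_j)+2$.

For $\mathcal E=\mathcal E_j$, we have $\gamma(\mathcal E)\ge\rho(\mathcal B)\ge g_0$ and
$$\log\chi(\Gamma_t(\mathcal E\sqcup\mathcal E))\le2\varphi(\mathcal E)+\rho(\mathcal E)+2\le\ell(\mathcal E)+\lfloor\varphi(\mathcal E)\rfloor+3 .$$
The right side is the integer $2\ell(\mathcal E)-\gamma(\mathcal E)+3$. ∎

## Appendix B: Proof of Theorem 4

*Lower bound.* Take any $N$-sender code. The twin of $v\in V_s$ knows the common messages. It can therefore compute what the senders other than $s$ would transmit if their private messages were zero. It runs the decoder of $v$ on these words and the actual word of sender $s$, using zero for those private messages. This returns $x_v$, so the code serves $\mathcal D^+$.

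For the upper bound, put $n=mt$. Let $I$ be an independent set of $\Gamma_t(\mathcal D^+)$ of density $\mu=2^{-\varphi(\mathcal D^+)}$. List the modules as $M_1,\dots,M_r$, respecting the order within each private set. Write $\ell(M_j)$ and $\varphi(M_j)$ for the quantities of $\mathcal D[M_j]$.

*Contracting the modules.* The receivers in $M_j$ share the same side-information set $O_j$ outside $M_j$. Their twins share a set $O_j^+$, consisting of $V_c$ and some earlier modules. For $x\in I$ and $O\in\{O_j,O_j^+\}$, put
$$I_j(x,O)=\{x'_{M_j}:\ x'\in I,\ x'_O=x_O\}.$$
This set is independent in $\Gamma_t(\mathcal D[M_j])$, since otherwise two members of $I$ would be confusable at a receiver in $M_j$ or at its twin. Its density is therefore at most $2^{-\varphi(M_j)}$.

Put $q_j=\max\{0,\lfloor\varphi(M_j)\rfloor-2\}$. Choose maps $\psi_j:\mathbb F_2^{q_j}\to(\mathbb F_2^t)^{M_j}$ with independent uniform values. Consider points
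$$y=(c,w_1,\dots,w_r,z)\in X_c\times\prod_j\mathbb F_2^{q_j}\times X_N,$$
where $X_c$ and $X_N$ are the message spaces of $V_c$ and $V_N$. Let $x(y)$ be the message tuple obtained by replacing each $w_j$ with $\psi_j(w_j)$. Call $y$ *good* if $x(y)\in I$ and, for all $j$ and all $w'\ne w_j$,
$$\psi_j(w')\notin I_j(x(y),O_j)\cup I_j(x(y),O_j^+).\tag{4}$$

For fixed $y$, the tuple $x(y)$ is uniform. Condition on its value in $I$. Condition (4) then fails for a given $j$ with probability at most $2(2^{q_j}-1)2^{-\varphi(M_j)}\le1/2$, independently over $j$. We can thus fix the maps so that the set $J$ of good points has density at least $2^{-r}\mu$.

In the *contracted problem*, each module $M_j$ is replaced by the single message $w_j$, demanded by one receiver knowing $O_j$ and one knowing $O_j^+$. This is well defined because every receiver outside a module knows all or none of it.

The set $J$ is independent for the contracted problem. For receivers in $V_c\cup V_N$, this follows from the independence of $I$. If $y,y'\in J$ agree on the coordinates corresponding to $O\in\{O_j,O_j^+\}$, then $\psi_j(w_j')\in I_j(x(y),O)$, and (4) gives $w_j'=w_j$.

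Apply this last fact to $O_1^+,\dots,O_r^+$ in order. It shows that on $J$, each $w_j$ is a function $f_j(c)$ of the common tuple alone. Hence, for some sets $Z(c)\subseteq X_N$,
$$J=\{(c,f_1(c),\dots,f_r(c),z):\ z\in Z(c)\}.$$

*Equalizing the sizes.* Group the non-empty sets $Z(c)$ by $\lfloor\log|Z(c)|\rfloor$. There are at most $n$ groups, so one of them accounts for at least $|J|/n$ points. Let $A\subseteq X_c$ index this group, with $2^u\le|Z(c)|<2^{u+1}$ for $c\in A$. The densities $\mu_1=|A|/|X_c|$ and $\mu_2=2^u/|X_N|$ satisfy
$$\mu_1\mu_2\ge\frac{|J|}{2n|X_c||X_N|}\ge\frac{\mu\,2^{\sum_jq_j-r}}{2n}.\tag{5}$$

*The code.* Fix lists from Lemma 1 for the families $\{A\}$ and $\{Z(c):c\in A\}$. Let $c$ and $z$ now be the actual message tuples in $V_c$ and $V_N$.

1. Every sender finds the first $\sigma$ in the first list with $c+\sigma\in A$.
2. Sender $N$ finds $\tau$ in the second list with $z+\tau\in Z(c+\sigma)$. It sends the positions of $\sigma$ and $\tau$.
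3. The sender holding $M_j$ computes the codeword of an optimal code for $\mathcal D[M_j]$, and calls its first $q_j$ bits $w_j$. It sends $\pi_j=w_j+f_j(c+\sigma)$ and the remaining bits.

Every receiver now knows a shift $(\sigma,\pi_1,\dots,\pi_r,\tau)$ which carries $(c,w_1,\dots,w_r,z)$ into $J$. It can also compute $w_i$ for every module $M_i$ that it knows. Since $J$ is independent, it recovers its demand in the contracted problem. A receiver in $M_j$ thereby obtains the whole codeword for $\mathcal D[M_j]$ and decodes.

By (2), $\ell(M_j)-q_j<\log n+4$. Using (5), the total length is at most
$$\begin{aligned}
\log\frac n{\mu_1}+\log\frac n{\mu_2}+2+\sum_j\ell(M_j)
&\le\varphi(\mathcal D^+)+3\log n+3+r+\sum_j\big(\ell(M_j)-q_j\big)\\
&\le\ell(\mathcal D^+)+(r+3)(\log n+5).
\end{aligned}$$
Dividing by $t$ and letting $t\to\infty$ gives $\beta(\mathcal D,\mathcal P)=\beta(\mathcal D^+)$. ∎

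## References

Numbered statements and tables are cited from the arXiv versions.

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[2] L. Ong, C. K. Ho, and F. Lim, "The single-uniprior index-coding problem: The single-sender case and the multi-sender extension," arXiv:1412.1520.

[3] C. Thapa, L. Ong, and S. J. Johnson, "Graph-theoretic approaches to two-sender index coding," arXiv:1609.08878.

[4] Y. Liu, P. Sadeghi, F. Arbabjolfaei, and Y.-H. Kim, "Capacity theorems for distributed index coding," arXiv:1801.09063.

[5] M. Li, L. Ong, and S. J. Johnson, "Cooperative multi-sender index coding," arXiv:1701.03877.

[6] C. Thapa, L. Ong, S. J. Johnson, and M. Li, "Structural characteristics of two-sender index coding," arXiv:1711.08150.

[7] C. Arunachala, V. Aggarwal, and B. S. Rajan, "On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions," *IEEE Trans. Commun.*, vol. 67, no. 12, pp. 8612–8623, 2019; arXiv:1809.08116.

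[8] C. Arunachala, V. Aggarwal, and B. S. Rajan, "Optimal linear broadcast rates of the two-sender unicast index coding problem with fully-participated interactions," arXiv:1808.09775.

[9] N. Alon, A. Hassidim, E. Lubetzky, U. Stav, and A. Weinstein, "Broadcasting with side information," in *Proc. IEEE FOCS*, 2008; arXiv:0806.3246.

[10] M. Tahmasbi, A. Shahrasbi, and A. Gohari, "Critical graphs in index coding," arXiv:1312.0132.

[11] F. Arbabjolfaei and Y.-H. Kim, "Generalized lexicographic products and the index coding capacity," arXiv:1608.03689.

[12] S. Stahl, "$n$-tuple colorings and associated graphs," *J. Combin. Theory Ser. B*, vol. 20, pp. 185–203, 1976.

[13] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
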